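# The Entropy Cost of Identifying a Probe Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

An eigengap makes a principal subspace stable, but the coefficients of a linear probe refer to a basis of that subspace. We ask how stable such a basis can be when it must be computed by a rule fixed in advance. For spiked spectra we determine the answer up to universal constants. At small noise, the best basis error is the subspace error multiplied by $\sqrt{1+H}$, where $H$ is the Shannon entropy of the normalized inverse squared eigengaps. A Procrustes rule weighted by the eigenvalues attains this rate, and no deterministic or randomized rule improves on it. Rules that use only the subspace can be worse by a factor $\sqrt{\log k}$, where $k$ is its dimension. For bounded spikes, the same formula gives the minimax risk of estimating a basis from Gaussian samples, optimized over all identification conventions.

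## 1 Introduction

Huang [1] compares the probes
$$f_\star=\operatorname{sign}(a^\top U^\top h),\qquad \widehat f=\operatorname{sign}(a^\top\widehat U^\top h),$$
where $U$ and $\widehat U$ are bases of the top-$k$ eigenspaces of $\Gamma=\mathbb E[hh^\top]$ and of an estimate $\widehat\Gamma$. The Spectral Identifiability Principle of that paper controls their disagreement through $\|\widehat\Gamma-\Gamma\|_{\rm op}/\operatorname{gap}(\Gamma)$.

Both probes use the same coefficients $a$, so the comparison needs close bases as well as close subspaces. The coordinate bound in [1, Lemma A.2] holds once $\widehat U$ has been rotated towards the unknown $U$. Without that rotation it fails already for $\widehat U=-U$. This leaves a question: *if a basis must be computed from the operator alone, how does the spectrum determine its best possible stability?*

**From subspaces to conventions.** A rule that assigns a basis to each operator will be called a *convention*. Examples include eigenvectors with a sign rule and Procrustes alignment to a fixed reference. A convention lets two independent analyses exchange probe coefficients without exchanging bases.

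**An entropic view of stability.** Each leading eigenvector contributes to the subspace error according to its distance from the rest of the spectrum. If a few eigenvectors account for most of the error, choosing a basis costs only a constant factor. If the error is spread out, there is a further cost, measured by the entropy of the spread.

**Contributions.**

- (i) **Method.** We give an eigenvalue-weighted convention with an entropy bound valid for every spectrum.
- (ii) **Theory.** We prove a matching lower bound for all conventions on spiked spectra, and a stronger one for conventions that use only the subspace.
- (iii) **Sampling.** We obtain the minimax rate for estimating a basis, and hence for transferring a typical probe.

## 2 Related Work

**Background.** Perturbation bounds and minimax rates for principal subspaces measure error after an optimal rotation [2, 3]. Factor analysis removes the rotation through identifying restrictions. Bai and Ng [4] study the effect of particular restrictions for a fixed number of factors. Distributed PCA can align estimates to a reference that is already close to the truth [5], whereas no such reference is available here.

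**Topological obstructions.** Dym, Lawrence and Siegel [6] rule out continuous canonicalizations for several rotation actions. For complex bundles, nonzero Chern numbers obstruct bases of finite Dirichlet energy [7]. These results do not give the expected error of a discontinuous rule or its dependence on the eigenvalues.

**Ideas used here.** Taking the polar factor of a Gaussian projection is the rounding step of Bandeira, Kennedy and Singer [8]. Spectral weighting before orthogonalization is used for Wannier functions by Damle and Lin [9]. Our determinant argument is a quantitative version of Manuilov's construction of a unitary from a balanced pair of contractions [10]. Subdividing a Gaussian rotation follows Kindler and O'Donnell [11]. The Gaussian test vector in Lemma A.1 follows Sankar, Spielman and Teng [12].

**Position of this work.** We optimize over the convention itself, separately for each profile of eigengaps. To our knowledge, the resulting entropy formula and the separation from subspace-only rules are new.

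## 3 Preliminaries

**Operator and gaps.** Let $\Gamma$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We index its leading gaps outwards from the cut:
$$\mu_b(\Gamma)=\lambda_{k+1-b}-\lambda_{k+1},\qquad b=1,\dots,k.$$
Thus $\mu_1(\Gamma)=\operatorname{gap}(\Gamma)$.

**Conventions.** A convention is a measurable map assigning to each $\Gamma$ with positive gap an orthonormal basis $U(\Gamma)\in\mathbb R^{d\times k}$ of its top-$k$ eigenspace. It may depend on a random seed, which is shared between evaluations and independent of the data. It is *subspace-only* if it depends on $\Gamma$ only through that eigenspace.

Write $\operatorname{pol}(M)$ for the matrix obtained from a full-rank $M$ by setting its singular values to one. For a standard Gaussian seed $G\in\mathbb R^{d\times k}$, the *weighted convention* is
$$U_G(\Gamma)=\operatorname{pol}\big((\Gamma-\lambda_{k+1}I)_+\,G\big),\tag{3.1}$$
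where $(\cdot)_+$ is the positive part. On the null event of rank deficiency, any basis may be used.

**Noise profile.** Given $0<\mu_1\le\dots\le\mu_k$ and an error level $0<\Delta\le\mu_1$, set
$$\theta_b=\frac{\Delta}{\mu_b},\qquad S=\sum_{b=1}^k\theta_b^2,\qquad 
\mathcal H(\theta)=\sum_{b=1}^k\theta_b^2\log\frac{e\min\{1,S\}}{\theta_b^2}.\tag{3.2}$$
Always $\mathcal H(\theta)\ge S$. When $S\le1$,
$$\mathcal H(\theta)=S\,(1+H(p)),\qquad p_b=\frac{\mu_b^{-2}}{\sum_j\mu_j^{-2}},\qquad H(p)=\sum_b p_b\log\frac1{p_b}.$$

**Notation.** The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ are universal. For matrices, $\|\cdot\|$ is the operator norm. Singular values are listed in **increasing** order, $\sigma_1\le\sigma_2\le\cdots$.

| Quantity | Meaning | Role |
|---|---|---|
| $\mu_b$ | gap of the $b$-th eigenvalue above the cut | spectral profile |
| $\theta_b$ | $\Delta/\mu_b$ | leakage of that eigenvector out of the subspace |
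| $\sqrt S$ | $\ell_2$ norm of $\theta$ | scale of the subspace error |
| $\sqrt{\mathcal H(\theta)}$ | see (3.2) | scale of the best basis error |

## 4 The Entropy Principle

**Opening.** Stability of a basis depends on all $k$ gaps, which enter through the single quantity $\mathcal H(\theta)$.

### 4.1 Condensed Assumptions

The universal constants $K\ge1$ and $c_0\le1/4$ are fixed in the appendix.

- **(G) Gap.** $0<\Delta\le c_0\mu_1$.
- **(D) Dimension.** $d\ge3k$.
- **(C) Spiked class.** $\mathcal C(\mu)$ consists of the matrices $I+L$, where $L\succeq0$ has rank $k$ and its $b$-th smallest nonzero eigenvalue lies in $[K^{-2}\mu_b,K^2\mu_b]$.

For a convention $U$, define
$$\omega(U)=\sup\Big\{\mathbb E\|U(\widehat\Gamma)-U(\Gamma)\|_F:\ \Gamma,\widehat\Gamma\in\mathcal C(\mu),\ \|\widehat\Gamma-\Gamma\|\le\Delta\Big\}.$$

### 4.2 Theorem (Entropy Principle)

**Theorem 4.1.**

1. **Basis concentration.** Let $\Gamma,\widehat\Gamma$ be any symmetric matrices with $\mu_b(\Gamma)\ge\mu_b$ for all $b$ and $\|\widehat\Gamma-\Gamma\|\le\Delta\le\mu_1/4$. Then
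$$\mathbb E\|U_G(\widehat\Gamma)-U_G(\Gamma)\|_F\lesssim\sqrt{\mathcal H(\theta)}.$$

2. **Optimality.** Under (G) and (D), the infimum over all conventions satisfies
$$\inf_U\omega(U)\asymp\sqrt{\mathcal H(\theta)}.$$

3. **Cost of ignoring eigenvalues.** Under (G) and (D), every subspace-only convention satisfies
$$\omega(U)\gtrsim\sqrt{S\log\frac{ek}{\max\{1,S\}}}.$$

4. **Sample complexity.** Observe $n$ independent vectors from $N(0,\Gamma)$ and put $\Delta=\sqrt{d/n}$. Under (G), (D) and $\mu_k\le1$,
$$\inf_U\ \inf_{\widehat U}\ \sup_{\Gamma\in\mathcal C(\mu)}\mathbb E\|\widehat U-U(\Gamma)\|_F\asymp\sqrt{\mathcal H(\theta)}.$$
Here $\widehat U$ ranges over all estimators with orthonormal columns, which may use the seed. The rate is attained by $U=U_G$ and $\widehat U=U_G(\widehat\Gamma)$, with $\widehat\Gamma$ the empirical second moment.

**Proof sketch.**

Step 1 (weighting): The weights in (3.1) equalize the noise across eigenvectors. The small singular values of a row-weighted Gaussian matrix then give Part 1.

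Step 2 (orientation): Turning one eigenvector through a half-circle restores the operator and reverses an orientation. This forces a smoothed convention to have many small singular values.

Step 3 (scales): Eigenvector $b$ contributes $\theta_b^2$ at each of about $\log(\min\{1,S\}/\theta_b^2)$ dyadic scales. A martingale inequality adds these contributions, giving Part 2.

Step 4 (symmetry): For a subspace-only convention, any noise profile is at least as costly, up to a constant, as the flat profile with the same $S$. This gives Part 3.

Step 5 (sampling): A Hilbert-valued Cramér–Rao bound transfers the lower bound to estimators.

Appendix A contains the complete proofs.

## 5 Interpreting and Applying the Entropy Principle

**Geometric interpretation.** Under the hypotheses of Part 1, the top-$k$ projectors differ by at most $\sqrt{8S}$ in Frobenius norm (see Step 1). A basis aligned to the truth therefore has error $O(\sqrt S)$. For $S\le1$, the price of not knowing the truth is the factor $\sqrt{1+H(p)}$, which does not depend on $\Delta$. The proof of Part 2 uses only sign ambiguity.

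**Finite-sample behavior.** In Part 4, $\Gamma$ has bounded condition number. For a unit vector $a$ and a fresh $h\sim N(0,\Gamma)$,
$$\Pr\{\widehat f\ne f_\star\}=\tfrac1\pi\angle(\Gamma^{1/2}\widehat Ua,\Gamma^{1/2}Ua)\asymp\|(\widehat U-U)a\|.$$
By comparison of second and fourth moments, the mean of the last expression over uniform $a$ is of order $\|\widehat U-U\|_F/\sqrt k$. The minimax disagreement of a uniformly random probe is thus of order $\sqrt{\mathcal H(\theta)/k}$.

**Practical use.** Publish the seed of $G$ along with the coefficients. Evaluating (3.1) requires the top $k+1$ eigenpairs and one $k\times k$ singular value decomposition. There is no tuning parameter.

**Limitations.** The guarantees average over a seed independent of the operators. The lower bounds concern a flat trailing spectrum, with gaps specified up to a constant factor. A probe refitted in the estimated subspace, or transferred by aligning two available bases, does not incur the entropy cost.

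## 6 Examples

The table evaluates the theorem for $S\le1$. Its entries are squared basis errors divided by $S$, up to constants.

| Gap profile | Best convention | Any subspace-only convention |
|---|---|---|
| $\mu_b\propto b^\alpha$, $0\le\alpha\le1/2$ | $\log(ek)$ | at least $\log(ek)$ |
| $\mu_b\propto b^\alpha$, $\alpha>1/2$ | $O_\alpha(1)$ | at least $\log(ek)$ |
| $r$ gaps equal to $\mu_1$, the rest at least $k\mu_1$ | $\log(er)$ | at least $\log(ek)$ |

There is a transition at $\alpha=1/2$. For equally spaced eigenvalues, the weighted convention is as accurate as alignment to the truth, up to a constant. Procrustes alignment of an orthonormal basis to any data-independent reference loses at least a factor of order $\sqrt{\log k}$.

## 7 Discussion and Future Directions

**General trailing spectra.** Part 1 allows any trailing spectrum, but need not be sharp when few eigenvalues lie just below the cut. A matching formula in that case remains open.

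**Strong spikes.** When $\mu_k$ is large, sampling noise within the subspace also perturbs the weights in (3.1). The minimax rate in this regime, and sharp constants in any regime, are not determined here.

## 8 Conclusion

Transferring probe coefficients requires a stable basis. For spiked spectra at small noise, the cost of choosing one is set by the entropy of the inverse squared gaps. Attaining it in general requires a convention that uses the eigenvalues, and (3.1) does so for all gap profiles at once.

## Appendix A. Formal Statements and Proofs

### A.1 Standard facts

- **(F1)** If $Z$ is a standard Gaussian $(k-l)\times k$ matrix and $x$ is fixed, then $x^\top(ZZ^\top)^{-1}x$ has the law of $\|x\|^2/\chi^2_{l+1}$ [13].
- **(F2)** If $Z$ is a standard Gaussian $p\times d$ matrix with $2\le p\le2d/3$, then $\mathbb E\|Z\|\le2\sqrt d$ and $\mathbb E\sigma_1(Z)^{-1}\lesssim d^{-1/2}$ [14, 15].
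- **(F3)** A finite Hilbert-valued martingale with differences $\delta_i$ and final value $m$ satisfies $t\Pr\{\sum_i\|\delta_i\|^2\ge t^2\}\lesssim\mathbb E\|m\|$ for all $t>0$ [16].
- **(F4)** There is a map $\Psi$ from $\mathbb R^{d\times k}$ into a Hilbert space with $\|\Psi(A)-\Psi(B)\|^2=\|A-B\|_F$ [17].
- **(F5)** For $n$ samples from $N(0,\Gamma)$, with probability at least $1-2e^{-t^2}$ we have $\|\widehat\Gamma-\Gamma\|\le\|\Gamma\|\max\{x,x^2\}$, where $x=C(\sqrt d+t)/\sqrt n$ [15].

By (F2), we can fix $K$ so that, for $d\ge3k$, a standard Gaussian $2k\times d$ matrix has all singular values in $[\sqrt d/K,K\sqrt d]$ with probability at least $127/128$.

Directly from (3.2),
$$\mathcal H(\theta)\le\mathcal H(x\theta)\le x^2\mathcal H(\theta)\qquad(1\le x\le1/\theta_1).\tag{A.1}$$
Write $\Theta=\operatorname{diag}(\theta)$ and $R_b=I-2e_be_b^\top$. The pseudoinverse of $M$ is $M^\dagger$.

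### A.2 Proof of Theorem 4.1

#### Step 1: the weighted convention

**Lemma A.1 (weighted singular values).** Let $Z$ be a standard Gaussian $k\times k$ matrix and $\sigma_j=\sigma_j(\Theta^{-1}Z)$. Then
$$\Pr\{\sigma_1<t\}\le3t\sqrt S,\qquad \mathbb E\sigma_2^{-1}\le2\sqrt S,\qquad 
\mathbb E\sigma_j^{-2}\le\frac{12}{j^2}\sum_{b>j/2}\theta_b^2\quad(j\ge3).$$

*Proof.* Delete the first $l$ rows of $\Theta^{-1}Z$ to obtain $M_l$, and put $\Theta_l=\operatorname{diag}(\theta_{l+1},\dots,\theta_k)$. Interlacing gives $\sigma_{l+i}\ge\sigma_i(M_l)$.

Let $g$ be an independent standard Gaussian vector. By (F1), $\|M_l^\dagger g\|$ has the law of $\|\Theta_lg\|/\chi_{l+1}$, with independent numerator and denominator. Also $\|M_l^\dagger g\|\ge|\gamma|/\sigma_1(M_l)$ for a standard normal $\gamma$ independent of $Z$.

For $l=0$ this gives
$$\Pr\{|\gamma|\ge\tfrac12\}\Pr\{\sigma_1<t\}\le\Pr\{\chi_1<2t\|\Theta g\|\}\le2t\sqrt{2S/\pi}.$$
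For $l=1$, taking expectations gives $\sqrt{2/\pi}\,\mathbb E\sigma_2^{-1}\le\sqrt{\pi S/2}$. For $2\le l<j$,
$$(j-l)\,\mathbb E\sigma_j^{-2}\le\mathbb E\|M_l^\dagger\|_F^2=\frac1{l-1}\sum_{b>l}\theta_b^2.$$
Take $l=\lceil j/2\rceil$. ∎

**Interpolation.** Let $\Gamma_t=\Gamma+t(\widehat\Gamma-\Gamma)$ for $0\le t\le1$. Weyl's inequality gives $\mu_b(\Gamma_t)\ge\mu_b/2$. Hence the top-$k$ projector $P_t$ is smooth, and
$$L_t=\Delta^{-1}\big(\Gamma_t-\lambda_{k+1}(\Gamma_t)I\big)P_t$$
is Lipschitz in $t$.

Fix a point where $\lambda_{k+1}(\Gamma_t)$ is differentiable, and drop the subscript $t$. In an eigenbasis $(v_i)$ of $\Gamma_t$,
$$P\dot LP=\frac{P(\dot\Gamma-\dot\lambda_{k+1}I)P}{\Delta},\qquad P^\perp\dot LP^\perp=0,\qquad 
\dot L_{ij}=\frac{\lambda_i-\lambda_{k+1}}{\lambda_i-\lambda_j}\frac{\dot\Gamma_{ij}}\Delta\quad(i\le k<j).$$
Since $\|\dot\Gamma\|\le\Delta$ and $|\dot\lambda_{k+1}|\le\Delta$, for $i\le k$ we obtain
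$$\|P^\perp\dot Lv_i\|\le1,\qquad\|\dot Lv_i\|\le2,\qquad\|\dot LL^\dagger\|_F^2\le16S.\tag{A.2}$$
Similarly, $\dot P_{ij}=\dot\Gamma_{ij}/(\lambda_i-\lambda_j)$ for $i\le k<j$ gives $\|\dot P\|_F^2\le8S$, as used in Section 5.

Put $M=LG$. Its singular values stochastically dominate those of $\frac12\Theta^{-1}Z$, so Lemma A.1 applies to them up to constants. Moreover,
$$\dot M=(\dot LL^\dagger)M+P\dot LP^\perp G,\tag{A.3}$$
and $P^\perp G$ is independent of $M$.

**Regularization.** Let $\rho(M)$ be obtained by applying $\phi(s)=\min\{1,s/\sqrt S\}$ to the singular values of $M$. This is the Frobenius projection of $M/\sqrt S$ onto the operator-norm unit ball, so $\rho$ is Lipschitz. By Lemma A.1,
$$\mathbb E\|\rho(M)-\operatorname{pol}(M)\|_F^2\le\sum_j\Pr\{\sigma_j<\sqrt S\}\lesssim S+\sum_{j\ge3}\min\{1,S^2/j^2\}\lesssim S.\tag{A.4}$$

Write $M=\sum_j\sigma_ju_jy_j^\top$. Almost surely the $\sigma_j$ are distinct, positive and different from $\sqrt S$, so $\rho$ is differentiable at $M$. For a direction $N$, set $N_{ij}=u_i^\top Ny_j$. By the usual formula for singular value functions, the derivative multiplies the symmetric and skew parts of $(N_{ij})$ entrywise by
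$$\frac{\phi(\sigma_i)-\phi(\sigma_j)}{\sigma_i-\sigma_j}\qquad\text{and}\qquad\frac{\phi(\sigma_i)+\phi(\sigma_j)}{\sigma_i+\sigma_j},$$
respectively, with $\phi'(\sigma_i)$ on the diagonal. It multiplies $P^\perp Ny_j$ by $w_j=\phi(\sigma_j)/\sigma_j=1/\max\{\sigma_j,\sqrt S\}$. Concavity of $\phi$ now yields
$$\|D\rho[N]\|_F^2\le\phi'(\sigma_1)^2N_{11}^2+4\sum_{(i,j)\ne(1,1)}w_{\max(i,j)}^2N_{ij}^2+\sum_jw_j^2\|P^\perp Ny_j\|^2.\tag{A.5}$$

**The two terms of (A.3).** For $N=(\dot LL^\dagger)M$ we have $Ny_j=\sigma_j\dot LL^\dagger u_j$. Thus (A.5) is at most $4\|\dot LL^\dagger\|_F^2\le64S$.

For $N=P\dot LP^\perp G$, the last sum in (A.5) vanishes, and $\mathbb E[N_{ij}^2\mid M]=\|P^\perp\dot Lu_i\|^2$. Changing the signs of the rows of $M$ in the basis $(v_i)$ preserves its law and its singular values. Averaging over these signs and using (A.2) gives $\mathbb E[N_{ij}^2\mid\sigma_1,\dots,\sigma_k]\le1$. Conditional Jensen and Lemma A.1 then give
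$$\begin{aligned}
\mathbb E\|D\rho[N]\|_F&\le\mathbb E\phi'(\sigma_1)+4\,\mathbb E\sigma_2^{-1}+\Big(8\sum_{j\ge3}j\,\mathbb Ew_j^2\Big)^{1/2}\\
&\lesssim\sqrt S+\Big(\sum_{j\ge3}\min\Big\{\frac jS,\ \frac1j\sum_{b>j/2}\theta_b^2\Big\}\Big)^{1/2}.
\end{aligned}$$
Terms with an index exceeding $k$ are omitted. In the last sum, the indices $j\le S$ contribute at most $S$. The others contribute at most
$$\sum_b\theta_b^2\Big(1+\log_+\frac{2b}{\max\{1,S\}}\Big)\lesssim\mathcal H(\theta),$$
because $b\theta_b^2\le S$.

Hence $\mathbb E\|\frac d{dt}\rho(L_tG)\|_F\lesssim\sqrt{\mathcal H(\theta)}$ for almost every $t$. Integrating, and using (A.4) at both endpoints, proves Part 1.

#### Step 2: the obstruction at one scale

From now on, $X$ and $Y$ are independent standard Gaussian $k\times d$ matrices.

**Lemma A.2 (second differences).** There is a universal $T_0$ with the following property. Let $F$ be a measurable map from full-rank $k\times d$ matrices to $O(k)$, with $F(R_bx)=R_bF(x)$ for every $b$. For $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_k)$ with positive entries, put
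$$X_\pm=\cos\Phi\,X\pm\sin\Phi\,Y,\qquad\mathcal I=\{b:\varphi_b\le1\},\qquad T=\sum_{b\in\mathcal I}\varphi_b^2.$$
If $T\ge T_0$, then
$$\Pr\big\{\|2F(X)-F(X_+)-F(X_-)\|_F^2\ge cT\big\}\ge\tfrac1{32}.$$

*Proof.* **(a) Smoothing.** Extend $F$ by zero to rank-deficient matrices and let $\bar F(X)=\mathbb E_YF(X_+)$. Then $\bar F(R_bX)=R_b\bar F(X)$. The function $\bar F$ is smooth in the rows indexed by $\mathcal I$, with
$$\partial_{bj}\bar F=\cot\varphi_b\,\mathbb E_Y[Y_{bj}F(X_+)].$$
Bessel's inequality and $\tan\varphi_b\ge\varphi_b$ give, for every vector $v$,
$$\sum_{b\in\mathcal I}\varphi_b^2\sum_j\|(\partial_{bj}\bar F)v\|^2\le\|v\|^2.\tag{A.6}$$
The same holds for $\bar F^\top$. In particular, each singular value of $\bar F$ is 1-Lipschitz in the coordinates $(X_{bj}/\varphi_b)_{b\in\mathcal I}$.

We claim that for every integer $1\le J\le k$,
$$\Pr\{\sigma_J(\bar F(X))>3/4\}\le C_1J/T.\tag{A.7}$$

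**(b) Turning one row.** Choose $b\in\mathcal I$ with probability $\varphi_b^2/T\le1/T$, and a standard Gaussian row $y$, independently of each other and of $X$. Define $X(t)$, $0\le t\le\pi$, by replacing row $x_b$ with $\cos t\,x_b+\sin t\,y$. Then $X(\pi)=R_bX$.

For each $t$, the matrix $X(t)$, the index $b$ and the velocity of the moving row are independent. The matrix and the velocity are standard Gaussian. Writing $B(t)=\bar F(X(t))$, we obtain from (A.6)
$$\mathbb E[\|\dot B(t)v\|^2\mid X(t)]\le\|v\|^2/T\tag{A.8}$$
for any $v$ determined by $X(t)$, and likewise for $\dot B(t)^\top$. The Lipschitz bound shows in the same way that the total variation $\ell_0$ of $t\mapsto\sigma_J(B(t))$ satisfies $\mathbb E\ell_0^2\le\pi^2/T$.

Let $\Pi(t)$ and $\Pi'(t)$ project onto the right and left singular spaces of $B(t)$ for singular values at most $1/2$. Their ranks are below $J$ when $\sigma_J(B(t))>1/2$. Therefore, by (A.8),
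$$\ell=\int_0^\pi\mathbf 1\{\sigma_J(B)>\tfrac12\}\big(\|\dot B\Pi\|_F+\|\Pi'\dot B\|_F\big)\,dt
\quad\text{satisfies}\quad\mathbb E\ell^2\le4\pi^2J/T.$$

**(c) The determinant.** Suppose that $\sigma_J(B(0))>3/4$, $\ell_0<1/4$ and $\ell<1/24$. Then $\sigma_J(B(t))>1/2$ throughout the path.

Obtain $D(t)$ from $B(t)$ by applying $s\mapsto\min\{1,2s\}$ to its singular values, and set
$$A_1=I-D^\top D,\qquad A_2=I-DD^\top,\qquad A_3=A_2D.$$
As functions of $B$ in Frobenius norm, $D,A_1,A_2,A_3$ have Lipschitz constants at most $2,4,4,6$.

The $A_i$ vanish on the block where the singular values of $B$ exceed $1/2$. They are therefore unchanged by small perturbations of $B$ of the form $(I-\Pi')N(I-\Pi)$. The remaining part of $\dot B$ has norm at most $\|\dot B\Pi\|_F+\|\Pi'\dot B\|_F$. Hence $A_1,A_2,A_3$ stay within $4\ell,4\ell,6\ell$ of their initial values. With $D_0=D(0)$ and $E(t)=D(t)-D_0$, it follows that
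$$\|A_2(0)E(t)\|\le\|A_3(t)-A_3(0)\|+\|A_2(t)-A_2(0)\|\le10\ell.$$

Define $Q(t)=I+E(t)D_0^\top$. Expanding the product gives
$$Q^\top Q-I=A_2(0)ED_0^\top+D_0E^\top A_2(0)+D_0\big(A_1(0)-A_1(t)\big)D_0^\top.$$
This has norm at most $24\ell<1$. So $Q(t)$ is always invertible, and $Q(0)=I$ forces $\det Q(\pi)>0$. On the other hand, $D(\pi)=R_bD_0$, so
$$\det Q(\pi)=1-2\|D_0^\top e_b\|^2.$$
Thus $e_b^\top A_2(0)e_b>1/2$. Since $A_2(0)\succeq0$ has trace below $J$, fewer than $2J$ indices have this property. As $b$ is independent of $X$, Markov's inequality for $\ell_0$ and $\ell$ gives
$$\Pr\{\sigma_J(\bar F(X))>\tfrac34\}\le\frac{16\pi^2}T+\frac{24^2\cdot4\pi^2J}T+\frac{2J}T.$$
This proves (A.7).

**(d) Conclusion.** Take $T_0=2C_1$ and $J=\lfloor T/T_0\rfloor$, so that $J\asymp T$. With probability at least $1/2$, $\sigma_J(\bar F(X))\le3/4$. Fix such an $X$, and let $\Pi_*$ project onto $J$ left singular vectors of $\bar F(X)$ with singular values at most $3/4$. The variables
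$$W_\pm=\langle\Pi_*F(X),F(X)-F(X_\pm)\rangle$$
lie in $[0,2J]$, and $\mathbb E_YW_+\ge J/4$. Hence $W_+\ge J/8$ with conditional probability at least $1/16$. On that event, Cauchy–Schwarz gives
$$\|2F(X)-F(X_+)-F(X_-)\|_F\ge(W_++W_-)/\sqrt J\ge\sqrt J/8.\qquad∎$$

#### Step 3: summing over scales

Consider the measure-preserving flow
$$X_s=\cos(s\Theta)X+\sin(s\Theta)Y,\qquad Y_s=-\sin(s\Theta)X+\cos(s\Theta)Y,$$
for which $\dot X_s=\Theta Y_s$. Let $\mathcal E$ be the event that the $2k\times d$ matrix formed by stacking $X$ and $Y$ has all singular values in $[\sqrt d/K,K\sqrt d]$. This event is invariant under the flow and has probability at least $127/128$. On it, all singular values of every $X_s$ and $Y_s$ lie in the same interval.

**Lemma A.3 (entropy lower bound).** Assume (D) and $\theta\in(0,1]^k$. Let $U(x)\in\mathbb R^{d\times k}$ be a measurable orthonormal basis of the row space of $x$, with $U(R_bx)=U(x)$ for all $b$. Then
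$$\Lambda:=\mathbb E\big[\mathbf 1_{\mathcal E}\|U(X_1)-U(X)\|_F\big]\gtrsim\sqrt{\mathcal H(\theta)}.$$

*Proof.* **(a) The subspace error.** Let $P,P_1$ project onto the row spaces of $X,X_1$. Then $X_1(P_1-P)=\sin\Theta\,Y(I-P)$. Hence, on $\mathcal E$,
$$2K\sqrt d\,\|U(X_1)-U(X)\|_F\ge\|\sin\Theta\,Y(I-P)\|_F.$$
Given $X$, the square of the right side is a nonnegative Gaussian quadratic form with mean $(d-k)\sum_b\sin^2\theta_b\asymp dS$. By Paley–Zygmund, it exceeds half its mean with probability at least $1/12$. Therefore $\Lambda\gtrsim\sqrt S$.

**(b) An orthogonal-valued map.** Put $F(x)=\operatorname{pol}(x)U(x)$, which satisfies the hypothesis of Lemma A.2. For $V=\operatorname{pol}(x)$ and $V'=\operatorname{pol}(x')$,
$$\langle V-V',x\rangle\ge\tfrac12\sigma_1(x)\|V-V'\|_F^2,\qquad\langle V'-V,x'\rangle\ge0.$$
Adding these gives $\|V-V'\|_F\le2\|x-x'\|_F/\sigma_1(x)$. Since $\mathbb E\|X_1-X\|_F^2\le dS$, part (a) yields
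$$\mathbb E\big[\mathbf 1_{\mathcal E}\|F(X_1)-F(X)\|_F\big]\le\Lambda+2K\sqrt S\lesssim\Lambda.\tag{A.9}$$

**(c) A dyadic martingale.** For $l\ge0$, set
$$a_l=\sum_{b:\,2^l\theta_b\le1}\theta_b^2.$$
Call $l$ *active* if $4^la_l\ge T_0$, and let $A$ be the sum of $a_l$ over active levels. Choose $N$ with $a_l=0$ for $l\ge N$, and let $\xi$ be an independent uniform point of $[0,2^N)$. If $[u,u+2^l)$ is the dyadic interval of length $2^l$ containing $\xi$, put
$$m_l=2^{-l}\big(F(X_{u+2^l})-F(X_u)\big).$$
Given $(X,Y)$, the sequence $m_N,\dots,m_0$ is a martingale. If $z$ is the midpoint of the interval at level $l+1$, then
$$m_l-m_{l+1}=\pm2^{-l-1}\big(2F(X_z)-F(X_{z+2^l})-F(X_{z-2^l})\big).$$

Apply Lemma A.2 with $\Phi=2^l\Theta$. By stationarity, for each active $l$ the event $\|m_l-m_{l+1}\|_F^2\ge ca_l$ has probability at least $1/32$. The sum of $a_l$ over the active levels where this event occurs is at most $A$ and has mean at least $A/32$. It is therefore at least $A/64$ with probability at least $1/64$. Consequently,
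$$\Pr\Big\{\mathcal E\text{ holds and }\sum_l\|m_l-m_{l+1}\|_F^2\ge cA\Big\}\ge\tfrac1{128}.$$
Now apply (F3) conditionally on $(X,Y)$ and integrate over $\mathcal E$. Invariance of $\mathcal E$ and (A.9) give
$$\sqrt A\lesssim\mathbb E[\mathbf 1_{\mathcal E}\|m_0\|_F]\lesssim\Lambda.$$

**(d) Counting levels.** Let $l_0\ge0$ be the least integer with $4^{-l_0}\le\min\{1,S\}$. Then
$$\sum_{l\ge l_0}a_l=\sum_b\theta_b^2\,\#\{l\ge l_0:4^l\theta_b^2\le1\}\ge\sum_b\theta_b^2\Big(\log_4\frac{\min\{1,S\}}{\theta_b^2}-1\Big).$$
Inactive levels $l\ge l_0$ contribute at most $T_0\sum_{l\ge l_0}4^{-l}\le2T_0S$. Hence $\mathcal H(\theta)\lesssim A+S\lesssim\Lambda^2$. ∎

**Proof of Part 2.** The upper bound follows from Part 1, applied with $\mu/K^2$, and (A.1), provided $c_0\le1/(4K^2)$.

For the lower bound, set
$$\Gamma_x=I+d^{-1}x^\top\operatorname{diag}(\mu)\,x.$$
Its top-$k$ eigenspace is the row space of $x$, and $\Gamma_{R_bx}=\Gamma_x$. For each seed, Lemma A.3 therefore applies to $x\mapsto U(\Gamma_x)$. On $\mathcal E$, every $\Gamma_{X_s}$ belongs to $\mathcal C(\mu)$. Since $\operatorname{diag}(\mu)\Theta=\Delta I$,
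$$\frac d{ds}\Gamma_{X_s}=\frac\Delta d\big(X_s^\top Y_s+Y_s^\top X_s\big),\tag{A.10}$$
which has norm at most $2K^2\Delta$ on $\mathcal E$.

Run the flow with $\theta/(2K^2)$ in place of $\theta$. On $\mathcal E$, the pair $(\Gamma_X,\Gamma_{X_1})$ is then admissible in the definition of $\omega(U)$. Averaging Lemma A.3 over the seed and using (A.1) proves Part 2.

#### Step 4: subspace-only conventions

For $k=1$, Part 3 follows from Part 2. Assume $k\ge2$, and write $U(x)$ for the basis assigned to the row space of $x$.

**(a) Reduction to Gaussian pairs.** Suppose two subspaces have principal angles $\vartheta_1\ge\dots\ge\vartheta_k$ with $\vartheta_b\le\theta_b$. In each subspace, assign the spike $\mu_b$ to the $b$-th principal vector. The principal planes are mutually orthogonal, so the two resulting matrices in $\mathcal C(\mu)$ differ in norm by $\max_b\mu_b\sin\vartheta_b\le\Delta$. If only $\vartheta_b\le t\theta_b$, subdividing the geodesic bounds the expected distance between the bases by $(1+t)\omega(U)$.

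For the row spaces of $X$ and $X_1$, the sines of the principal angles are the singular values of
$$\operatorname{pol}(X)(I-P_1)=-(XX^\top)^{-1/2}\tan\Theta\,Y(I-P_1).$$
We may thus take $t=C\|Y\|/\sigma_1(X)$. By independence and (F2),
$$\mathbb E\|U(X_1)-U(X)\|_F\lesssim\omega(U).\tag{A.11}$$

**(b) Flattening the profile.** Fix the seed and let $f=\Psi\circ U$, with $\Psi$ from (F4). Represent the degree-$q$ Hermite component of $f$ by a normalized tensor $f_q$, so that $\mathbb E\|f(X)\|^2=\sum_q\|f_q\|^2$. Since $f(Ox)=f(x)$ for all $O\in O(k)$, Mehler's formula gives
$$\mathbb E\|U(X_1)-U(X)\|_F=2\sum_{q\ge1}\langle f_q,(I-\mathsf T_q)f_q\rangle,\qquad 
\mathsf T_q=\mathbb E_O\,(O\cos\Theta\,O^\top)^{\otimes q}.\tag{A.12}$$
Here $O$ is Haar distributed and $\mathsf T_q$ acts on the row indices. We claim that
$$1-\|\mathsf T_q\|\gtrsim\min\{1,qS/k\}.\tag{A.13}$$

Put $B=O(I-\cos\Theta)O^\top$ and $\eta=\operatorname{tr}B/k\asymp S/k$. By (G), $\eta\le\|B\|\le1/4$. Orthogonal invariance and symmetry of $B$ give
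$$\mathbb E\,B\otimes B=\alpha I+\beta(\mathsf W+\Omega),$$
where $\mathsf W$ swaps the two factors and $\Omega=\sum_{u,v}e_ue_v^\top\otimes e_ue_v^\top$. Taking traces against $I$ and $\mathsf W$,
$$\alpha k^2+2\beta k=(\operatorname{tr}B)^2,\qquad\alpha k+\beta(k^2+k)=\operatorname{tr}B^2.$$
Since $\operatorname{tr}B^2\le(\operatorname{tr}B)^2\le k\operatorname{tr}B^2$, both coefficients are nonnegative. It follows that $\alpha,\beta\le\eta^2$ and $k\beta\le\eta/4$.

Let subscripts and superscripts $i,j$ denote tensor positions. The negative square of a skew matrix is positive semidefinite, so
$$0\preceq-\sum_{u<v}\Big(\sum_{i=1}^q(e_ue_v^\top-e_ve_u^\top)^{(i)}\Big)^2=q(k-1)I+\sum_{i\ne j}(\mathsf W_{ij}-\Omega_{ij}).$$
Thus $\sum_{i\ne j}\Omega_{ij}\preceq q(k+q)I$. Apply the inequality $\prod_i(1-x_i)\le1-\sum_ix_i+\sum_{i<j}x_ix_j$, valid on $[0,1]^q$, to the commuting matrices $B^{(i)}$. For $q\eta\le1/4$ this gives
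$$\|\mathsf T_q\|\le1-q\eta+\tfrac12\big(q^2\alpha+(2q^2+qk)\beta\big)\le1-\tfrac12q\eta.$$
Larger $q$ are covered by $0\preceq\mathsf T_{q+1}\preceq\mathsf T_q\otimes I$. This proves (A.13).

Let $\bar\theta=\sqrt{S/k}$. Since $1-\cos^q\bar\theta\le\min\{1,qS/k\}$, the quantity (A.12) is at least a constant times its value for the flat profile $(\bar\theta,\dots,\bar\theta)$. For that profile, $\mathcal H=S\log(ek/\max\{1,S\})$. Lemma A.3 and (A.11) prove Part 3.

#### Step 5: the sampling rate

**(a) Lower bound.** Fix a convention and an estimator, with worst-case risk $\mathcal R$ on $\mathcal C(\mu)$. Condition on the seed, and let $\mathbb E_x$ denote expectation over samples from $N(0,\Gamma_x)$. Set
$$r(x)=\mathbb E_x\|\widehat U-U(\Gamma_x)\|_F,\qquad g(x)=\mathbb E_x\Psi(\widehat U).$$
By (F4) and Jensen's inequality, $\|g(x)-\Psi(U(\Gamma_x))\|^2\le r(x)$.

The function $g$ is smooth. If $\zeta_y$ is the score of the sample in the parameter direction $\Theta y$, then
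$$Dg(x)[\Theta y]=\mathbb E_x\big[\zeta_y\,\big(\Psi(\widehat U)-\Psi(U(\Gamma_x))\big)\big].$$
Suppose $\|x\|\le K\sqrt d$. Using $\Gamma_x\succeq I$, the derivative formula (A.10) and $\Delta^2=d/n$,
$$\mathbb E_x\zeta_y^2=\frac n2\|\Gamma_x^{-1/2}\dot\Gamma\,\Gamma_x^{-1/2}\|_F^2\le\frac n2\Big(\frac{2\Delta}d\|x\|\,\|y\|_F\Big)^2\le2K^2\|y\|_F^2.$$
So the linear map $y\mapsto\zeta_y$ into $L^2$ has squared norm at most $2K^2$. Apply its adjoint to each coordinate of $\Psi(\widehat U)-\Psi(U(\Gamma_x))$ and sum the squared norms. This gives
$$\mathbb E_Y\|Dg(x)[\Theta Y]\|^2\le2K^2r(x).$$

By (F4) and the triangle inequality in the Hilbert space,
$$\|U(\Gamma_{X_1})-U(\Gamma_X)\|_F\le3\Big(r(X)+r(X_1)+\int_0^1\|Dg(X_s)[\Theta Y_s]\|^2\,ds\Big).$$
Multiply by $\mathbf 1_{\mathcal E}$. In each term, bound this indicator by the indicator that the relevant $X_s$ has all singular values in $[\sqrt d/K,K\sqrt d]$, which implies $\Gamma_{X_s}\in\mathcal C(\mu)$. Since $Y_s$ is independent of $X_s$, averaging over $X$, $Y$ and the seed bounds the right side by $(6+6K^2)\mathcal R$. Lemma A.3 gives $\mathcal R\gtrsim\sqrt{\mathcal H(\theta)}$.

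**(b) Upper bound.** Let $\Gamma\in\mathcal C(\mu)$ and $\delta=\|\widehat\Gamma-\Gamma\|$. Here $\|\Gamma\|\le1+K^2$ and $n\ge d$. If $c_0$ is small enough, (F5) gives
$$\mathbb E\delta\lesssim\Delta,\qquad\Pr\{\delta>\mu_1/(4K^2)\}\le2e^{-cd/\theta_1^2}.$$
When $\delta\le\mu_1/(4K^2)$, Part 1 and (A.1) bound the conditional expected error of $U_G(\widehat\Gamma)$ by $C(1+\delta/\Delta)\sqrt{\mathcal H(\theta)}$. Otherwise the error is at most $2\sqrt k$. This second case contributes at most
$$4\sqrt k\,e^{-cd/\theta_1^2}\lesssim\theta_1\le\sqrt{\mathcal H(\theta)}.$$
This proves Part 4 and completes the proof of Theorem 4.1. ∎
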